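# TolAlign: Aligning 3D Point Clouds in Time $\tilde O(n^{1+\delta})$, within a Constant Factor in General and Exactly under Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical forms decide quickly whether two 3D point clouds are exactly congruent. They are necessarily discontinuous, so they do not decide whether two clouds agree up to a tolerance. We introduce TolAlign, a randomized algorithm that aligns two labeled $n$-point clouds in $\mathbb R^3$ without correspondences or genericity assumptions. For every fixed $\delta>0$ it uses $O(n^{1+\delta})$ real arithmetic operations, times the logarithm of the ratio of diameter to tolerance. If the clouds can be brought within Hausdorff distance $\varepsilon$, it brings them within $O(\delta^{-3})\varepsilon$. It also returns the exact minimum root-mean-square deviation over all rigid motions and label-preserving permutations, provided some optimal superposition leaves every point within $c_\delta s$ of its partner. Here $s$ is the smallest interpoint distance and $c_\delta>0$ depends only on $\delta$. The exact result does not extend to dimension six unless minimum-weight triangles can be found in truly subcubic time.

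## 1 Introduction

A molecule or a scanned object is stored as a list of points whose order and coordinate frame carry no meaning. Removing duplicates from a dataset, or comparing a structure with a reference, requires deciding whether two such lists describe the same object. For exact coordinates this takes $O(n\log n)$ time (Atkinson, 1987; Alt et al., 1988). A canonicalization such as LexiCan (Sanchez et al., 2026) answers the question by choosing one representative of each orbit.

Real coordinates are inexact, and no canonicalization is continuous (Dym et al., 2024). LexiCan therefore treats nearby quantities as tied. Its authors observe that a larger tolerance improves robustness, but weakens invariance and creates more tied poles. These ties cause its $O(n^2\log n)$ worst case. Its stability theorem holds almost everywhere, with constants that depend on the cloud. The difficult inputs are the nearly symmetric ones, for which many poses fit almost every point.

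We show that two clouds can be compared with a tolerance, a guarantee on every input, and a running time close to linear. Our contributions are the following.

1. **Constant-factor alignment.** For arbitrary labeled 3D clouds, we approximate the Hausdorff distance under rigid motions within a factor $O(\delta^{-3})$ in time $n^{1+\delta}$, up to a logarithm of the precision (Theorem 1). We know of no earlier subquadratic algorithm with a constant factor.

2. **Exact superposition under small noise.** In the same time we find the optimal point matching and the exact minimum root-mean-square deviation (RMSD). This requires the displacements at an optimum to be below a fixed fraction of the smallest interpoint distance (Theorem 2). The fraction does not depend on the size, diameter or symmetry of the cloud.

3. **A limit in higher dimension.** In $\mathbb R^6$, solving the same exact problem in time $n^{3/2-\delta}$ would give a truly subcubic algorithm for minimum-weight triangle (Proposition 1).

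4. **Stable poses near a reference.** For any reference molecule we obtain an exactly invariant randomized canonicalization that, with high probability, does not amplify a given small perturbation of that reference (Corollary 1).

## 2 Related Work

**Congruence with a tolerance.** Kim and Rote (2016) survey exact congruence testing. Goodrich et al. (1999) approximate the directed Hausdorff distance under 3D rigid motions within a constant factor in $O(n^4\log n)$ time, by trying all partners of three anchor points. For the undirected distance, Aichholzer et al. (1997) remove translations using the Steiner point. This leaves $O(n^2)$ candidate rotations, each to be checked on the whole cloud. Convolution methods handle translations quickly (Cardoze and Schulman, 1998), but applying them to rotations requires an axis, and there are up to $n$ axes to try. A recent multiscale search (arXiv:2612.46158) takes $O(n\log n)$ expected time when the additive error and the radius are fixed. Choi and Goyal (2006) study partial matching when the tolerance is below the interpoint distance.

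**Minimum RMSD.** With known correspondences, the best superposition has a closed form (Kabsch, 1978). Without them, Bhattacharjee et al. (2026) solve the planar problem exactly in $O(n^5)$ operations, with no assumption on the noise, and use branch and bound in 3D.

**Sources of the techniques.** Our selection step adapts the entropy argument for random walks on groups (Kaimanovich and Vershik, 1983). Our count of candidate poses combines quasirandomness (Gowers, 2008) with a known bound for eigenfunctions on small balls (Sogge, 2016), which we reprove on the sphere. The exact algorithm uses the shrinking commutators of Zassenhaus (1938) and sifting in the manner of Sims (1970).

## 3 Preliminaries

A labeled cloud $P$ is a finite set of pairs $(p,a)$, where $p\in\mathbb R^3$ and $a$ is a label. Let $P_a$ be the set of points with label $a$. The inputs $P,Q$ use the same labels, have at most $n$ points each, and have diameter at most $D$. We put
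$$d_H(P,Q)=\max_a d_H(P_a,Q_a),$$
where the right side uses the undirected Hausdorff distance.

Rigid motions may be required to be proper or may include reflections. We treat the proper case. The other follows by also running the algorithm on a mirror image of $P$.

**Definition 1 (Alignments and symmetries).** *A rotation $g$ is a $t$-alignment if $d_H(gP,Q)\le t$, and a $t$-symmetry if $d_H(gP,P)\le t$.*

We write $|g|$ for the angle of $g$, and measure the distance between rotations by $|g^{-1}g'|$. The direction of a point $p\ne0$ is $\bar p=p/|p|$. Distances on the sphere $S^2$ are angles, and $B(z,r)$ is a spherical cap. The invariant measures on $S^2$ and $\mathrm{SO}(3)$ have total mass one.

**Model.** We use the real RAM with floor, elementary functions and random sampling. The letters $c,C$ and all implicit constants are absolute. An integer $T\ge2$ controls the trade-off between time and accuracy. The notation $O^*(\cdot)$ hides a factor $2^{O(T)}n^{O(1/T)}$, which absorbs powers of $\log n$. Taking $T=\Theta(1/\delta)$ gives the bounds in the abstract.

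**Normalization.** The Steiner point of $P$ is $3\int_{S^2}u\max_{p}\langle p,u\rangle\,du$. It lies in the convex hull, commutes with rigid motions, and is $\tfrac32$-Lipschitz in the Hausdorff distance between hulls. It can be computed from the hull in $O(n\log n)$ time (Aichholzer et al., 1997).

Move both Steiner points to the origin. The linear part of any rigid motion with error $\varepsilon$ then has error at most $\frac52\varepsilon$. Rescale so that $\max_p|p|=1$, and call the resulting tolerance $\varepsilon$ again. If the tolerance exceeds a small constant times the radius and an alignment exists, then the identity has error $O(\varepsilon)$. We therefore assume that $\varepsilon$ is below a small constant.

The **anchors** of $P$ are a point $p_1$ of largest norm and a point $p_2$ farthest from the line $\mathbb Rp_1$, at distance $\tau$. The anchors $q_1,q_2$ of $Q$ are defined likewise. We call $P$ **thin** if $\tau\le\tau_0$, a small absolute constant.

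**Truncated distances.** Given a cloud in $\mathbb R^3$ or $\mathbb R^4$ and a resolution $\rho$, keep one point of each label in each occupied grid cube of diameter $\rho$. Let $f_a(x)$ be the distance from $x$ to the kept points of label $a$, truncated at $K\rho$. This function is 1-Lipschitz and exceeds the true truncated distance by between $0$ and $\rho$. It is evaluated by $O(K^4)$ dictionary lookups. We write $f_a$ for $P$ and $f'_a$ for $Q$.

## 4 TolAlign: Alignment of Point Clouds with a Tolerance

### 4.1 Alignment of Labeled 3D Point Clouds

**Theorem 1 (Constant-factor alignment).** *Given labeled clouds $P,Q\subset\mathbb R^3$, a tolerance $\varepsilon>0$ and $T\ge2$, TolAlign runs in time*
$$2^{O(T)}\,n^{1+O(1/T)}\log(2+D/\varepsilon).$$
*Any rigid motion it returns brings $P$ within Hausdorff distance $CT^3\varepsilon$ of $Q$. If some rigid motion achieves distance at most $\varepsilon$, it returns a motion with probability at least $1-1/n$.*

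After normalization, the algorithm has two stages.

**(1) List the candidate poses.** We find a place where a small rotation visibly changes $P$, and match ever larger neighborhoods of it. If too many poses survived, averaging over them would show that the cloud is smooth at that place.

**Lemma 1 (A short list of poses).** *Suppose an $\varepsilon$-alignment exists. There is a procedure that, with probability at least $1/2$, stops in time $O^*(n\log(1/\varepsilon))$ with a list $S$ of $O^*(n)$ rotations. Whenever it stops, the following hold.*

*(a) $S$ contains an $O(T^2\varepsilon)$-alignment.*

*(b) If $P$ is not thin and its points are at least $CT\varepsilon$ apart, every $\varepsilon$-alignment is within $O(\varepsilon)$ of an element of $S$.*

**(2) Select one pose.** Checking every candidate would take quadratic time. Instead we check one at random. If it fails, we start short random walks, with steps drawn from $S$, at the point where it fails. The places visited by the walks refute many other candidates at once.

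**Lemma 2 (Selection).** *There is a procedure $\mathrm{Select}(S,\rho)$ that returns only elements of $S$ that are $O(T\rho)$-alignments. If $S$ contains a $\rho$-alignment, then for every $0<\zeta\le\frac12$ it returns one within time $O^*((n+|S|)\log(|S|/\zeta))$ with probability at least $1-\zeta$.*

Theorem 1 follows by applying Lemma 2 to the list of Lemma 1, with $\rho=O(T^2\varepsilon)$. We abort runs that exceed their time bounds and repeat $O(\log n)$ times. The lemmas are proved in Appendix A.

### 4.2 Exact Superposition

Now let $P$ and $Q$ have $n\ge2$ points each, with equal label counts. Let $s>0$ be the smallest distance between two points of $P$. A **matching** is a label-preserving bijection $\mu:P\to Q$, and
$$\mathrm{RMSD}(\mu)=\min_{g\text{ rigid}}\Big(\frac1n\sum_{p}|g(p)-\mu(p)|^2\Big)^{1/2}.$$
Call $\mu$ **tolerant** if some rigid motion brings every $p$ within $T^{-CT}s$ of $\mu(p)$, where $C$ is a sufficiently large constant.

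**Theorem 2 (Exact minimum RMSD).** *In time $2^{O(T)}n^{1+O(1/T)}\log(2+D/s)$ one can compute a matching, together with its optimal rigid motion, whose RMSD is at most that of every tolerant matching with probability at least $1-1/n$. In particular, if some globally optimal matching is tolerant, the output is globally optimal with that probability.*

There can be $n$ tolerant matchings, as for a slightly perturbed ring, so they cannot be evaluated one at a time. Approximate symmetries also need not form a group, because their errors add. We prove that those with small angles nevertheless induce *commuting permutations* of $P$. All tolerant matchings then lie in $O^*(1)$ cosets of abelian permutation groups, and the fast Fourier transform evaluates them together.

Some restriction on the dimension appears to be necessary.

**Proposition 1 (Dimension six).** *Suppose the minimum RMSD of labeled clouds in $\mathbb R^6$ can be computed in time $O(n^{3/2-\delta})$, where $0<\delta\le\frac12$, whenever $D/s=O(\sqrt n)$ and an optimal superposition leaves each point within $s/n$ of its partner. Then the minimum weight of a triangle in an $m$-vertex graph can be computed in time $O(m^{3-2\delta})$ in the same model.*

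Truly subcubic algorithms for that problem and for all-pairs shortest paths are equivalent (Vassilevska Williams and Williams, 2018).

### 4.3 Robust Canonicalization near a Reference

A canonicalization of centered clouds is a map that is invariant under rotations and permutations and returns an element of the input's orbit. Fix a reference cloud $P$ with centroid zero and smallest interpoint distance $s>0$, and fix a random seed. Given a centered cloud $Q$ with the same label counts, first apply any exact canonicalization. Then rotate and reorder the result onto $P$ using Theorem 2. Call the output $\mathcal C(Q)$.

**Corollary 1 (No amplification at the reference).** *For every seed, $\mathcal C$ is a canonicalization. Fix a centered $Q$ obtained by moving each point of $P$ by at most $T^{-CT}s$. With probability at least $1-2/n$ over the seed,*
$$\|\mathcal C(Q)-\mathcal C(P)\|_F\le\|Q-P\|_F .$$

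*Proof.* The first step makes $\mathcal C$ invariant. The optimal translation between centered clouds is zero, so the second step stays in the orbit. Theorem 2 gives $\mathcal C(P)=P$ and $\|\mathcal C(Q)-P\|_F\le\|Q-P\|_F$, each with probability at least $1-1/n$. ∎

## 5 Conclusion and Future Work

In three dimensions, congruence up to a tolerance can be tested within a constant factor nearly as fast as exact congruence. Below a noise level proportional to the interpoint distance, the best superposition can be computed exactly at the same cost. The results are asymptotic: we have not optimized the constants or implemented the algorithm. We do not obtain a constant-factor bound for the bottleneck distance when points lie closer together than the tolerance, nor for the Hausdorff distance in higher dimensions.

## A Proofs of Technical Results

We begin with the standard estimate behind anchor methods.

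**Lemma 3 (Anchors).** *Let $e$ be a unit vector, and let $p$ be a point with $|p|\le2$ at distance $\tau$ from $\mathbb Re$. Suppose a rotation $w$ moves $e$ and $p$ by at most $\rho$. Then $w$ moves by $O(\rho)$ every $x$ with $|x|\le2$ and $\operatorname{dist}(x,\mathbb Re)=O(\tau+\rho)$.*

*Proof.* Write $w=w_1w_2$, where $|w_1|=O(\rho)$ and $w_2$ is a rotation about $e$ of angle $\theta$. Then $w_2$ moves $p$ by $2\tau\sin(\theta/2)=O(\rho)$, and it moves $x$ by $O(\tau+\rho)\sin(\theta/2)=O(\rho)$. ∎

In particular, if $P$ is not thin, a rotation that moves both anchors by at most $\rho$ has angle $O(\rho)$.

### A.1 Proof of Lemma 2

Put $m=2T+1$ and $K=CT$ with $C$ large. Use truncated distances at resolution $\rho$. A rotation $g$ passes the *forward test* at $(x,a)$ if
$$|f_a(x)-f'_a(gx)|\le2\rho,$$
and the *backward test* at $(y,a)$ if $|f'_a(y)-f_a(g^{-1}y)|\le2\rho$. A $\rho$-alignment passes every test.

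A *forward walk* from $(x,a)$ draws independent uniform $g_1,\dots,g_m\in S$ and applies $g_1,g_2^{-1},g_3,\dots$ to $x$ in turn. The test of step $t$ is the test at the current point, forward for odd $t$ and backward for even $t$. The step *fails* if $g_t$ fails this test. A *backward walk* exchanges the roles of the clouds and begins with an inverse.

**The procedure.** First delete the elements of $S$ that fail the forward test at $p_1$ or the backward test at $q_1$. Then repeat the following round.

1. Draw $g\in S$ uniformly. Return it if $f'_a(gp)<K\rho$ for all $(p,a)\in P$ and $f_a(g^{-1}q)<K\rho$ for all $(q,a)\in Q$.
2. Otherwise take the first violation. It gives a label $a$ and points $x$ and $y=gx$, with $x\in P_a$ in the first case and $y\in Q_a$ in the second.
3. Run forward walks from $x,p_1,p_2$ and backward walks from $y,q_1,q_2$, each with its label. Then delete every element of $S$ that fails the test of any step.

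A round costs $O^*(n+|S|)$, and a returned rotation is a $K\rho$-alignment. If $\rho$ exceeds a small constant, the first round returns. Assume from now on that it does not.

Let $\eta$ be the expected fraction of the current list deleted in a round, counting a return as deleting everything. We prove that $1/\eta=O^*(1)$. This suffices, because the list is nonempty until the procedure returns and its expected size shrinks geometrically.

The test of a step is independent of the rotation drawn for that step. Hence each step fails with probability at most $\eta$.

**Coding rotations.** Let $[w]$ be the pair of grid cubes of diameter $\rho$ containing $wp_1$ and $wp_2$, if both points lie within $K\rho$ of $Q$. Otherwise put $[w]=\bot$. This code takes at most $N=O(K^6n^2)$ values, and we take $N\ge3$. We may assume $m\eta\log N\le1/100$.

For odd $t\le m$, put $W_t=g_tg_{t-1}^{-1}\cdots g_2^{-1}g_1$. A walk from an anchor with no failed step ends within $(2m+1)\rho$ of $Q$. Thus
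$$\Pr([W_t]=\bot)\le2m\eta. \tag{1}$$

By Lemma 3, a code $[w]\ne\bot$ determines $wx$ up to $O(\rho)$ for all $x$ in the cylinder
$$Z=\{x:|x|\le1,\ \operatorname{dist}(x,\mathbb Rp_1)\le C'(\tau+\rho)\}\supset P.$$
The cloud $Q$ lies within $\tau+\rho$ of a line through the origin. After the initial deletion, $gp_1$ is within $3\rho$ of $Q$ for every $g\in S$. Hence $u=g_2^{-1}g_1$ takes $p_1$ to within $O(\tau+\rho)$ of $\pm p_1$. For a suitable $C'$ it follows that $u^{-1}p_1,u^{-1}p_2\in Z$. So, given $u$, a code $[wu]\ne\bot$ leaves only $O(1)$ possibilities for $[w]$.

**The walk forgets its first step.** Write $W_t=W'u$, where $W'$ has the law of $W_{t-2}$ and is independent of $g_1,g_2$. By the last observation and (1), the Shannon entropies satisfy
$$H([W_{t-2}])=H([W']\mid g_1,g_2)\le H([W_t]\mid g_1)+O(1)+2m\eta\log N .$$
The mutual information therefore satisfies
$$I(g_1;[W_t])\le H([W_t])-H([W_{t-2}])+O(1).$$
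Summing over $t=3,5,\dots,m$ gives an odd $t$ with
$$I(g_1;[W_t])\le\frac{\log N}{T}+O(1). \tag{2}$$

**A violation is remembered.** A round returns with probability at most $\eta$. By symmetry between the clouds, we may assume that with probability at least $1/3$ the rotation $g$ has a violation of the first kind, at a point $(x_g,a_g)\in P$.

Let $E$ be the set of pairs $(g,\mathsf c)$ such that $g$ is of this kind, $\mathsf c\ne\bot$, and $f'_{a_g}(wx_g)>K\rho/2$ for some $w$ with code $\mathsf c$.

If $g_1$ is of this kind, then $g_2,\dots,g_t$ define a backward walk from $g_1x_{g_1}$, where the truncated distance is $K\rho$. Each step that does not fail changes this value by at most $2\rho$. With (1),
$$\Pr\big((g_1,[W_t])\in E\big)\ge\tfrac13-3m\eta\ge\tfrac14 .$$

Now let $g$ be independent of $W_t$. If $(g,[W_t])\in E$, then
$$f'_{a_g}(W_tx_g)>K\rho/2-O(\rho)>(2m+1)\rho,$$
so the forward walk from $x_g$ has a failed step. This has probability at most $m\eta$.

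Data processing for relative entropy gives
$$I(g_1;[W_t])\ge\tfrac14\log\frac1{m\eta}-\log2 .$$
Comparing with (2) yields $m\eta\ge cN^{-4/T}$, as required. ∎

### A.2 Matching Functions on the Sphere

Write $u_\ell$ for the projection of $u\in L^2(S^2)$ onto the spherical harmonics of degree $\ell$.

**Lemma 4 (Harmonics on a cap).** *If a real function $u$ is supported in a cap of radius $r\le1$, then $\|u_\ell\|_2^2\le\frac4\pi r\|u\|_2^2$ for every $\ell$.*

*Proof.* The addition theorem and the Dirichlet–Mehler formula for Legendre polynomials state that
$$\frac{\|u_\ell\|_2^2}{2\ell+1}=\iint u(x)u(y)P_\ell(\langle x,y\rangle)\,dx\,dy,\qquad
P_\ell(\cos\theta)=\frac{\sqrt2}{\pi}\int_0^\theta\frac{\cos((\ell+\frac12)t)}{\sqrt{\cos t-\cos\theta}}\,dt .$$
Only angles $\theta\le2r$ occur. So the first expression equals $\int_0^{2r}v(t)\cos((\ell+\frac12)t)\,dt$ for an integrable $v$ independent of $\ell$.

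These cosines form a complete orthogonal system on $(0,\pi)$. Hence
$$\phi(t)=\sum_\ell\frac{\|u_\ell\|_2^2}{2\ell+1}\cos((\ell+\tfrac12)t)$$
vanishes on $(2r,\pi)$. So does $-2\phi'(t)=\sum_\ell\|u_\ell\|_2^2\sin((\ell+\frac12)t)$, which is bounded by $\|u\|_2^2$. Each of its sine coefficients is therefore at most $\frac2\pi\cdot2r\|u\|_2^2$. ∎

**Lemma 5 (Listing rotations of the sphere).** *Let $\xi=c/T$ with $c$ small, let $0<\beta\le1$, and let $\Lambda\ge1$. Let $F,F':S^2\to[0,1]$ be continuous and vary by at most $\xi$ over distance $\beta$. Suppose we are given $z,z'$ at distance at most $\Lambda\beta$ with $F(z')-F(z)\ge\frac12$.*

*Then one can compute a list with an element within $O(\beta)$ of every rotation $g_0$ satisfying $\|F-F'\circ g_0\|_\infty\le\xi$. With probability at least $3/4$, its size and the number of operations and function evaluations are at most $2^{O(T)}\Lambda\beta^{-2-O(1/T)}$.*

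*Proof.* Put $\sigma=C2^T\Lambda\beta$ with $C$ large. If $100T\sigma>\frac12$, a $\beta$-net of $\mathrm{SO}(3)$ is small enough, so assume otherwise.

**The procedure.** Let $Y\subset S^2$ be $\beta$-separated with covering radius $O(\beta)$. For each $y\in Y$ fix a rotation $g_y$ taking $z$ to $y$. Let $R_\theta$ denote rotation about $z$.

We process the radii $r=2^k\beta\in[100T\sigma,1]$ in increasing order. Candidates at radius $r$ have the form $g_yR_\theta$ with $\theta\in(2\pi\beta/r)\mathbb Z$. At the first radius we take all of them. When $r$ doubles, each survivor keeps its angle and also produces the next angle of the finer grid.

At radius $r$, partition $S^2$ into $O(T^2/r^2)$ cells of diameter at most $r/(10T)$. For a cell $\Omega$, let $S_\Omega$ be the set of candidates with $gz\in\Omega$. Its $O(r^2/\beta^2)$ tests are
$$|F(x)-F'(gx)|\le C\xi\quad(x\in Y\cap B(z,r)),$$
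$$|F'(y)-F(g^{-1}y)|\le C\xi\quad(y\in Y,\ \operatorname{dist}(y,\Omega)\le r/2).$$
While some test is failed by more than a $\xi$ fraction of $S_\Omega$, find one failed by at least a $\xi/4$ fraction and delete the candidates that fail it. By Chernoff's bound and a union bound, sampling $O(T^2\log(2/\beta))$ candidates in each iteration does this correctly throughout with probability at least $3/4$. There are $O(T\log(2/\beta))$ iterations per cell.

Every $g_0$ in the statement is within $O(\beta)$ of some $g_yR_\theta$ with $\theta$ real. Rounding $\theta$ down gives a candidate that agrees with $g_0$ on $B(z,r)$ up to $O(\beta)$. It passes all tests, and it produces the corresponding candidate at the next radius. At the last radius it is within $O(\beta)$ of $g_0$. It remains to bound the number of survivors.

**An averaging operator.** Fix a nonempty pruned set $S_\Omega$. Let $U$ consist of the rotations $kR_\theta$, where $|\theta|<\beta/r$ and $k$ is the smallest rotation taking $z$ to a point of $B(z,\beta/3)$. The set $U$ has measure at least $c\beta^3/r$, and the sets $gU$ for $g\in S_\Omega$ are disjoint.

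Draw $g,g'\in S_\Omega$ and $w\in U$ independently and uniformly, and put $h=g'^{-1}gw$. The law of $h$ has density at most
$$\mathsf d=\frac{Cr}{\beta^3|S_\Omega|}.$$
Applying $h$ increases the distance of a point from $z$ by at most $\beta+r/(10T)$.

For $x\in B(z,r/4)$, compare in turn $F(x)$, $F(wx)$, $F'(gwx)$ and $F(hx)$. The first two differ by $O(\xi)$. Given $w$, the second difference is controlled by one test of $g$. Given $w$ and $g$, the third is controlled by one test of $g'$. Each test fails with probability at most $\xi$, so $\mathbb E|F(hx)-F(x)|=O(\xi)$.

Define $Mv(x)=\mathbb E\,v(hx)$. A walk of $T$ steps from $B(z,\sigma)$ stays in $B(z,r/4)$, so
$$|M^TF-F|=O(T\xi)\le\tfrac1{20}\quad\text{on }B(z,\sigma). \tag{3}$$

**The jump of $F$ survives averaging.** Let $A$ be the operator that averages over caps of radius $\sigma$. It commutes with $M$. With $J=M(I-A)$,
$$M^TF-J^TF=A\sum_{j<T}M^T(I-A)^jF .$$
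The sum is bounded by $2^T$, so the right side is $O(2^T/\sigma)$-Lipschitz. It therefore varies by at most $1/20$ on $B(z,(\Lambda+1)\beta)$.

By (3), the values of $J^TF$ on $B(z',\beta)$ exceed those on $B(z,\beta)$ by at least $1/4$. Hence $|J^TF|\ge1/8$ throughout one of these caps. Let $\chi$ be multiplication by the indicator of $B(z,r)$. Since $r\ge100T\sigma$, we have $J^TF=(\chi J)^TF$ on $B(z,\sigma)$. Consequently
$$\|\chi J\|_{2\to2}^T\ge c\beta. \tag{4}$$

**Many survivors would erase the jump.** The operator $A$ acts on degree $\ell$ by a scalar $a_\ell$ with $|1-a_\ell|\le\min(2,\ell^2\sigma^2)$. Thus $|1-a_\ell|^2/(2\ell+1)=O(\sigma)$.

Let $u$ be supported in $B(z,r)$. Cauchy–Schwarz, Schur orthogonality and Lemma 4 give
$$|\langle Jv,u\rangle|^2\le\mathsf d\int_{\mathrm{SO}(3)}|\langle((I-A)v)\circ h,u\rangle|^2\,dh
=\mathsf d\sum_\ell\frac{|1-a_\ell|^2\|v_\ell\|_2^2\|u_\ell\|_2^2}{2\ell+1}
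\le C\mathsf d\,r\sigma\|v\|_2^2\|u\|_2^2 .$$
With (4), this yields $\mathsf d\,r\sigma\ge c\beta^{2/T}$, that is, $|S_\Omega|=O(r^2\sigma\beta^{-3-2/T})$. Summing over the cells proves the lemma. ∎

### A.3 Proof of Lemma 1

Let $\mathrm{pr}_\kappa$ be the nearest-point projection onto the ball of radius $\kappa$ about the origin. Throughout, $g_0$ is an arbitrary $\varepsilon$-alignment.

**Thin clouds.** The map $\psi(x)=x-\mathrm{pr}_{1/2}(x)$ is 1-Lipschitz and commutes with rotations. Ignoring labels, put
$$P^\uparrow=\{0\}\cup\{\psi(p):\langle p,p_1\rangle>0\},\qquad Q^\pm=\{0\}\cup\{\psi(q):\pm\langle q,q_1\rangle>0\}.$$
Both clouds lie near lines, and $\psi$ vanishes on the ball of radius $1/2$. Hence $d_H(g_0P^\uparrow,Q^\pm)\le\varepsilon$ for one choice of sign.

The hull of $P^\uparrow$ is within $\tau_0$ of the segment $[0,p_1/2]$, so its Steiner point has norm at least $1/5$. Let $e$ and $e_\pm$ be the directions of the Steiner points of $P^\uparrow$ and $Q^\pm$, omitting a sign if its Steiner point is zero. For the correct sign, $|g_0e-e_\pm|=O(\varepsilon)$.

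Let $p\in P$ be farthest from $\mathbb Re$. For each sign and each $q\in Q$, list a rotation that takes $e$ to $e_\pm$ and brings $p$ as close as possible to $q$. By Lemma 3, one of these is an $O(\varepsilon)$-alignment.

From now on, $P$ is not thin.

**Step 1: a hole.** Let $P^+$ be the set of points of norm at least $1/2$. Nearest directions can be found in $O(\log n)$ time by extreme-point queries on a convex hull (Dobkin and Kirkpatrick, 1990). Querying a net of $O(n)$ unit vectors finds an approximately largest empty cap.

We obtain $\lambda\in[cn^{-1/2},1]$ and a unit vector $x$ with the following properties.

- The directions of $P^+$ have covering radius $O(\lambda)$.
- All these directions are at distance at least $\lambda$ from $x$.
- The vector $x$ is at angle at least $\lambda$ from the plane spanned by $p_1,p_2$.

For the last property, take $\lambda$ to be a quarter of the radius of the cap, and move its center by at most $\lambda$.

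**Step 2: a coarse list.** Let $K=CT$ with $C$ large, and let $C_1$ be a large constant. Put
$$\varepsilon'=\max\Big(\varepsilon,\frac{\lambda}{C_1K}\Big),\qquad L=\max(C_1,n^{1/T}),\qquad \beta_j=L^j\varepsilon',\qquad\vartheta_j=\pi K\beta_j .$$
Let $\omega(\vartheta)=\max_{|h|\le\vartheta}d_H(hP,P)$. We process levels $j=0,1,\dots$, maintaining
$$\omega(\vartheta_j)\le(\pi+2j)K\varepsilon'. \tag{5}$$
This holds for $j=0$ because $P$ lies in the unit ball. If $\vartheta_j\ge\pi$, we output the identity and stop. There are $O(T)$ levels.

At level $j$, put $\kappa=L^{-j}$ and $\Psi(y)=(\mathrm{pr}_\kappa y,|y|)\in\mathbb R^4$. This map is $\sqrt2$-Lipschitz. Rotations act isometrically on its image, and a rotation of angle $\beta_j$ moves $\Psi(y)$ by at most $\varepsilon'$. Moreover,
$$|\Psi(y)-\Psi(y')|\le t\quad\Longrightarrow\quad|y-h'y'|\le2t\ \text{ for some }|h'|\le\pi t/\kappa. \tag{6}$$
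Indeed, if $|y'|<\kappa$, take $h'=I$. Otherwise the angle between $y$ and $y'$ is at most $\pi t/\kappa$, and we rotate $y'$ onto the ray of $y$.

Build the distance functions $f_a,f'_a$ of $\Psi(P),\Psi(Q)$ at resolution $\varepsilon'$, truncated at $(K-1)\varepsilon'$. Evaluate $f_a(\Psi(hp))$ for all $(p,a)\in P$ and all $h$ in a $\beta_j$-net of $\{|h|\le\vartheta_{j+1}\}$. This costs $O^*(n)$. There are two outcomes.

*The truncation value is never reached.* Then every $\Psi(hp)$ with $|h|\le\vartheta_{j+1}$ is within $K\varepsilon'$ of $\Psi(P_a)$. By (6), $hp$ is within $2K\varepsilon'+\omega(\vartheta_j)$ of $P_a$. The same applies to $h^{-1}$. So (5) holds at level $j+1$, and we continue.

*The truncation value is reached at some $h$ and $(p,a)$.* Apply Lemma 5 to
$$F(u)=\frac{f_a(\Psi(|p|u))}{(K-1)\varepsilon'},\qquad F'(u)=\frac{f'_a(\Psi(|p|u))}{(K-1)\varepsilon'},$$
with $z=\bar p$, $z'=h\bar p$, $\beta=\beta_j$ and $\Lambda=\pi KL$. Its hypotheses hold, and $\|F-F'\circ g_0\|_\infty\le\xi$, because $3/(K-1)\le\xi$. We stop with a list that has an element within $O(\beta_j)\le\vartheta_j$ of $g_0$.

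Call the final list $S_0$. It has size $O^*(\lambda^{-2})=O^*(n)$. By (5), it contains an $O(T^2\varepsilon')$-alignment.

If $\varepsilon'=\varepsilon$, we output $S_0$, which proves (a). Under the hypothesis of (b), some rotation of angle at most $\vartheta_1$ takes $p_1$ to distance $6K\varepsilon$ from $P$. So (5) is false for $j=1$. The search therefore stops at level $0$, with precision $O(\varepsilon)$, which proves (b).

Suppose instead that $\varepsilon'>\varepsilon$. We claim that the search again stops at level $0$. Otherwise (5) gives $\omega(\lambda)\le6\lambda/C_1$. Starting at $p_1$, repeatedly rotate by $\lambda$ toward $x$ and move to the nearest point of $P$. Each step reduces the angle to $x$ by at least $\lambda/2$ and the norm by at most $6\lambda/C_1$. Within $2\pi/\lambda$ steps we reach a point of $P^+$ at angle less than $\lambda$ from $x$, a contradiction.

Thus $S_0$ approximates $g_0$ within $\gamma\lambda$, and $\varepsilon\le\gamma\lambda$. The constant $\gamma$ can be made as small as needed by increasing $C_1$. The remaining steps improve the precision to $O(\varepsilon)$, which proves both (a) and (b).

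**Step 3: two of the three angles.** For $t\in[\frac12,1]$, let $\Delta_t(u)$ be the angle from $u$ to the nearest direction of a point of $P$ with norm at least $t$. It is nondecreasing in $t$ and at most $\pi$. Repeatedly bisect $[0.6,0.9]$, keeping the half on which $\Delta_t(x)$ increases less. This finds $t$ with
$$\Delta_{t+\varepsilon}(x)-\Delta_{t-\varepsilon}(x)=O(\varepsilon).$$
Let $p'$ attain $\alpha=\Delta_{t+\varepsilon}(x)\ge\lambda$, and let $\Delta'$ be the corresponding function of $Q$ at threshold $t$. Then
$$\Delta'(g_0x)\ge\alpha-O(\varepsilon),\qquad\Delta'(g_0u)\le\angle(u,p')+O(\varepsilon)\quad\text{for all }u. \tag{7}$$

Let $\nu$ be the unit tangent at $x$ to a shortest arc toward $\bar p'$. Let $\Pi$ be a maximal set of points $p\in P$ with $\lambda$-separated directions satisfying
$$|p|\ge\tau_0,\qquad|\langle\bar p,x\times\nu\rangle|\ge c_0 .$$
For a small constant $c_0$ we have $|\Pi|\ge c\lambda^{-2}$. When $\lambda$ is below a small constant, this follows from the covering radius of $P^+$. For larger $\lambda$, one of the anchors qualifies. Otherwise $x\times\nu$ would be within $O(c_0)$ of a unit normal to their plane, and $x$ would be within $O(c_0)$ of that plane.

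Choose $p\in\Pi$ uniformly. Using a grid of side $\gamma\lambda$, list the pairs $(g,q)\in S_0\times Q$ with $|gp-q|\le2\gamma\lambda$. For fixed $g$, the regions inspected for different $p\in\Pi$ are disjoint. So the expected work is
$$O^*\big(n+|S_0|(1+n/|\Pi|)\big)=O^*(n).$$

For each pair, let $g'$ be $g$ followed by the smallest rotation taking $g\bar p$ to $\bar q$. Let $R_\theta$ denote rotation about $\bar p$, oriented so that $R_\theta x$ has initial velocity at least $c_0$ in the direction $\nu$. For the correct pair, $g_0$ is within $O(\varepsilon)$ of $g'R_{\theta_*}$ for some $|\theta_*|=O(\gamma\lambda)$.

**Step 4: the last angle.** The function $\varphi(\theta)=\Delta'(g'R_\theta x)$ is 1-Lipschitz. The hinge comparison on the sphere gives, for tangent vectors $v$ at $x$,
$$\angle(\exp_xv,p')^2\le\alpha^2-2\alpha\langle v,\nu\rangle+|v|^2 .$$
Hence $\angle(R_\theta x,p')\le\alpha-c_0\theta+O(\theta^2/\lambda)$ for $0\le\theta\le\lambda$. With (7) and small $\gamma$,
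$$\varphi(\theta_*)\ge\alpha-C\varepsilon,\qquad\varphi(\theta_*+\theta)\le\alpha-\tfrac{c_0}2\theta+C\varepsilon\quad\text{for }0\le\theta=O(\gamma\lambda).$$

Given an interval of length $l$ containing $\theta_*$, place a grid of spacing $c_1l$ on it. Take the last grid point at which $\varphi\ge\alpha-C\varepsilon-c_1l$. By the two inequalities, this point exists and is within $O(\varepsilon+c_1l)$ of $\theta_*$. For a small constant $c_1$, we can therefore halve the interval until $l=O(\varepsilon)$.

Do this for every pair, discarding a pair if no grid point qualifies, and list the resulting rotations. Each pair costs $O(\log n\log(1/\varepsilon))$. Lemma 5 and Markov's inequality give the stated bounds with probability at least $1/2$. ∎

### A.4 Proof of Theorem 2

After normalization, every tolerant matching $\mu$ has a rotation $g_0$ with $|g_0p-\mu(p)|\le\varepsilon$ for all $p$, where $\varepsilon=\frac52T^{-CT}s$. Assume such a matching exists. Then the points of $Q$ are at least $s/2$ apart.

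For $t<s/4$, a $t$-symmetry $a$ induces a unique label-preserving permutation $\hat a$ of $P$ with $|ap-\hat ap|\le t$. A product of symmetries induces the product of their permutations, as long as the tolerances sum to less than $s/4$. Put $\theta_0=cn^{-1/T}$ with $c$ small.

**Lemma 6 (Small symmetries commute).**

*(a) If $t\le cs$, a $t$-symmetry of angle at most $1/n$ moves every point of $P$ by $O(t)$ and induces the identity.*

*(b) Suppose $P$ is not thin and $4^Tt\le cs$. Any two $t$-symmetries $a,b$ with angles in $(0,\theta_0]$ induce commuting permutations. The angle between their axes is $O(t/\min(|a|,|b|))$.*

*Proof.* (a) Let $p$ lie on a cycle of $\hat a$ of length $k\le n$. Then $|a^kp-p|\le kt$. Since $k|a|\le1$, we also have $|a^kp-p|\ge\frac k2|ap-p|$. So $|ap-p|\le2t$, and separation forces $\hat ap=p$.

(b) Let $a$ be a rotation with unit axis $u$ and half-angle $\alpha\le1$, and let $w$ be any rotation. The unit quaternion of $[a,w]=awa^{-1}w^{-1}$ has vector part
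$$V=\sin\alpha\cos\alpha\,(u-wu)-\sin^2\alpha\,(u\times wu).$$
The two terms are orthogonal, and $|u\times wu|\le|u-wu|$. Therefore
$$|[a,w]|=\Theta(|a|\,|u-wu|),\qquad|\langle V,u\rangle|\le\tfrac12|u-wu|\,|V|. \tag{8}$$

*Commuting permutations have nearly parallel axes.* Suppose $t'$-symmetries $a,w$ with angles in $(0,1]$ induce commuting permutations. Put $k=\lceil1/|a|\rceil$ and $l=\lceil1/|w|\rceil$. Then $|a^kw^lp-w^la^kp|\le2(k+l)t'$ for all $p\in P$. By Lemma 3, $|[a^k,w^l]|=O((k+l)t')$. Both powers have angles in $[1,2]$, so (8) shows that the angle between the axes is
$$O\big(t'/\min(|a|,|w|)\big). \tag{9}$$

*The permutations commute.* Put $b_0=b$ and $b_{i+1}=[a,b_i]$. Then $b_i$ is a $4^it$-symmetry and $\hat b_{i+1}=[\hat a,\hat b_i]$. By (8), $|b_{i+1}|\le n^{-1/T}|b_i|$, and $|b_i|\le|a|$ for $i\ge1$. Part (a) gives $\hat b_T=\mathrm{id}$.

Suppose $\hat b_{i+1}=\mathrm{id}$ with $i\ge1$, so that $\hat a$ and $\hat b_i$ commute. If $b_i\ne I$, the second estimate in (8) shows that the axis of $b_i=[a,b_{i-1}]$ makes an angle of at least $\pi/3$ with that of $a$. Then (9) forces $|b_i|=O(4^it)$. In either case $\hat b_i=\mathrm{id}$.

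Downward induction gives $\hat b_1=\mathrm{id}$. Applying (9) to $a$ and $b$ finishes the proof. ∎

Below we make $O^*(1)$ calls to Lemmas 1 and 2. Each is cut off at its time bound and repeated often enough that, with probability at least $1-1/n$, every call whose hypothesis holds succeeds.

**Step 1: few axes.** We compute $O^*(1)$ pairs $(g,e)$, where $g$ is a $\rho$-alignment, $e$ is a unit vector and $\rho=O(T^2\varepsilon)$. They have the following property: every $\varepsilon$-alignment $g_0$ agrees on $P$, up to $\rho$, with $gR_\theta$ for one of the pairs and some rotation $R_\theta$ about $e$.

If $P$ is thin, take $e$ from the proof of Lemma 1 and run Select separately on the candidates of each sign. For the correct sign, $ge=e_\pm$ and $|g_0e-e_\pm|=O(\varepsilon)$, which gives the property.

Otherwise partition $\mathrm{SO}(3)$ into $O^*(1)$ cells of diameter at most $\theta_0/4$. Run Select on the part of the list of Lemma 1 in each cell. By Lemma 1(b), one call returns $g$ such that $b=g^{-1}g_0$ is a $\rho_1$-symmetry, with
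$$\rho_1=O(T\varepsilon),\qquad|b|\le\theta_0/4+O(\varepsilon).$$
If $|b|\le C\rho_1$, any axis works. If not, then $1/n<|b|\le\theta_0/2$, where the lower bound follows from Lemmas 6(a) and 3.

Apply Lemma 1 to the pair $(P,P)$ at tolerance $\rho_1$. Divide the listed rotations with angles in $[1/(2n),\theta_0]$ into $O(\log n)$ dyadic ranges, and run Select on each range. One call returns an $O(T\rho_1)$-symmetry $a$ with $|a|=\Theta(|b|)$. By Lemma 6(b), $b$ is within $O(T\rho_1)$ of a rotation about the axis of $a$. We pair every returned $g$ with every returned axis and with one arbitrary axis.

Let $\mu_g$ be the matching induced by $g$. For a tolerant matching $\mu$ and its pair $(g,e)$, the rotation $R_\theta$ is a $3\rho$-symmetry. Separation then gives
$$\mu=\mu_g\circ\hat R_\theta. \tag{10}$$

**Step 2: an abelian group.** Fix $e$, and let $p\in P$ be farthest from $\mathbb Re$. Let $\Theta$ contain, for each point of $P$, an angle that brings $p$ closest to that point. Suppose $R_\theta$ is a $t$-symmetry with $\theta$ in a closed interval $I$. Some angle of $\Theta$ agrees with $\theta$ on $P$ up to $2t$, and so does every angle on the shorter arc between them. Hence $\Theta\cap I$, together with the endpoints of $I$, contains the angle of a $3t$-symmetry.

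Put $L=\lceil4n^{1/T}\rceil$ and $t_j=3\rho(C'T)^j$ with $C'$ large. For $j=0,\dots,T-1$, divide $[-\pi L^{-j},\pi L^{-j}]$ into $2L$ equal intervals. For each interval, run Select for $(P,P)$ on the list just described, at tolerance $3t_j$.

The constant in the definition of a tolerant matching ensures $t_T\le cs$. The returned rotations share an axis, so their permutations commute. Let $G$ be the abelian group generated by these $O(TL)$ permutations.

Suppose $R_\theta$ is a $t_j$-symmetry with $|\theta|\le\pi L^{-j}$. Its interval returned an angle $\phi$, and $R_{\theta-\phi}$ is a $t_{j+1}$-symmetry with $|\theta-\phi|\le\pi L^{-j-1}$. After $T$ such reductions, the remainder has angle at most $1/n$ and induces the identity by Lemma 6(a). Thus $G$ contains $\hat R_\theta$ for every $3\rho$-symmetry about $e$.

**Step 3: evaluating the matchings together.** The centroids and second moments of the two clouds do not depend on the matching. Given them, $\mathrm{RMSD}(\mu)$ and its optimal motion are obtained in constant time from the $3\times3$ matrix $\sum_p\mu(p)p^\top$ (Kabsch, 1978).

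Let $\mathcal O$ be an orbit of $G$, with a base point $o$. A transitive abelian permutation group is regular. So $\mathcal O$ has an abelian group law $\oplus$ with identity $o$, and any element of $G$ taking $o$ to $y$ acts on $\mathcal O$ as $p\mapsto p\oplus y$. We compute
$$M_{\mathcal O}(y)=\sum_{p\in\mathcal O}\mu_g(p\oplus y)\,p^\top\qquad\text{for all }y\in\mathcal O.$$

To do so, add the generators one at a time, keeping the at most $\log_2|\mathcal O|$ that enlarge the orbit of $o$. This gives coordinates for the points and a triangular relation matrix. Its Smith normal form decomposes $\mathcal O$ into cyclic factors. The nine entries of $M_{\mathcal O}$ are correlations on this group, so the fast Fourier transform computes them in time $O^*(|\mathcal O|)$.

For $y\in\mathcal O$, the angles $\theta$ with $|R_\theta o-y|<s/4$ form an open arc, possibly empty or the whole circle. Arcs belonging to different points of one orbit are disjoint. Sweep around the circle through the at most $2n$ endpoints, maintaining the sum of $M_{\mathcal O}(y)$ over the arcs that contain the current angle.

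Whenever every orbit contributes one arc, this sum is the matrix of a matching, and we evaluate its RMSD. By (10) and Step 2, every tolerant matching appears for some pair $(g,e)$. We reconstruct and return the best matching found. If none is found, we return an arbitrary matching with its optimal motion. The total time is $O^*(n\log(2+D/s))$. ∎

### A.5 Proof of Proposition 1

It suffices to treat complete tripartite graphs with weights $w_{ij}:\mathbb Z_m^2\to[0,1]$ for $1\le i<j\le3$, where $m\ge2$. Let $z=e^{\pi\mathrm i/m}$, and let $e_1,e_2,e_3$ be the standard basis of $\mathbb C^3=\mathbb R^6$.

Let $X$ consist of the points $z^ke_i$ with label $i$ and the points $z^ke_i+z^le_j$ with label $ij$, for $k,l\in\mathbb Z_{2m}$. It has $n=\Theta(m^2)$ points, bounded diameter and separation $\Theta(1/m)$. Put $\eta=m^{-C}$ with $C$ large.

Form $P$ from $X$ by scaling the points $\pm(e_i+e_j)$ by $1+\eta$. Form $Q$ by scaling each $z^ke_i+z^le_j$ by $1-\eta w_{ij}(k,l)$, with $k,l$ read modulo $m$. Both clouds are centrally symmetric, so the optimal translation is zero.

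The identity has total squared error $O(\eta^2n)$. An optimal superposition therefore leaves every point within $O(\eta\sqrt n)\le s/n$ of its partner. Its matching preserves adjacency on each of the three regular polygons. Since every other point of $X$ is a sum of two polygon vertices, the matching is induced by a product $h$ of three dihedral symmetries.

For a matching induced by such an $h$, the matrix $\sum_p\mu(p)p^\top$ is $h$ times a positive definite matrix. So $h$ itself is the optimal motion. Writing $he_i=z^{k_i}e_i$, the total squared error is a known constant plus
$$8\eta^2\sum_{i<j}w_{ij}(k_i,k_j).$$
Every triple $(k_1,k_2,k_3)$ is realized by a proper rotation. Hence the minimum RMSD determines the minimum triangle weight. ∎
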